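\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Least favourable alternatives in high-dimensional two-sample Behrens--Fisher problems: exact minimum power of the normal-reference test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the signal direction and the covariance spectrum that minimize the power of the squared-norm test in its Gaussian reference. For every covariance matrix and significance level, the leading eigenvector is the least favourable direction whenever the power there is at least one half. This threshold is sharp. At any power, a least favourable signal involves only the two extreme eigenspaces. We then minimize over all spectra with a given Frobenius norm. For levels up to $0.05$ and powers of at least $0.6$, the minimum is attained only at rank one and equals the power of the univariate two-sided $z$-test. The same is true at sufficiently high power for every level below $2\{1-\Phi(1)\}$, and at no power for any level above it. Thus the univariate sample-size formula, with the variance replaced by the Frobenius norm of the covariance, holds in every dimension, and no test admits a smaller constant. The guarantee carries over asymptotically to a feasible test for non-Gaussian samples with unknown and unequal covariances.
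\end{abstract}

\section{Introduction}
A study comparing two high-dimensional mean vectors is usually planned with little knowledge of the direction of the mean difference or of the covariance spectra. Tests based on the squared norm of the sample mean difference are common in this setting \citep{BS1996,CQ2010}. When no eigenvalue dominates, their limiting power depends only on the signal norm and the Frobenius norm of the covariance. In general these two numbers do not determine the power, and a planner needs to know how much power they guarantee.

To state the question, let $\bm\theta$ and $\bm\Omega$ be the mean and covariance of the normalized sample mean difference, and put $A=\tr(\bm\Omega^2)$. The normal reference for its squared norm is
\[
 T_{\bm\theta}^*=\|\bm G+\bm\theta\|^2,\qquad \bm G\sim N(\bm0,\bm\Omega).
\]
\citet{Wang2026} shows that this noncentral law governs the local power of a feasible test under arbitrary spectra, and that it depends on the signal energy in each eigenspace. For study planning, that paper proposes the minimum and maximum power over a class of signals. It proves that these extrema exist but does not locate them. Its power curves for leading and bulk directions cross, so no direction is always the worst. We ask which alternative is hardest to detect at a given local strength $\|\bm\theta\|^2/\sqrt A$, first for a fixed covariance and then over all covariances.

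For a fixed covariance, the answer is governed by a universal threshold. Once the power in the leading eigendirection reaches one half, no signal of the same norm has lower power. Below one half, a least favourable signal may combine the leading and trailing eigenspaces, but it never uses any other. Related extremal problems for Gaussian probabilities were solved by \citet{HKP1980} for shifted cubes under isotropic covariance and by \citet{MN1997} for rotated ellipses. The latter work concerns stochastic orderings of noncentral quadratic forms. Signals of equal Euclidean norm give laws with equal means, so no nontrivial stochastic ordering is available here.

Over all covariances, the order of the required signal is known. Extending the isotropic results of \citet{Baraud2002}, \citet[Propositions~1--2]{LLM2012} show that the squared-norm test has a prescribed power once $\|\bm\theta\|^2$ exceeds a constant multiple of $\sqrt A$, and that this order is optimal. \citet{BF2023} treat two samples with unknown covariances. These finite-sample results use concentration inequalities and leave the best constant open. The maximin powers of \citet{Wang2027} are sharp, but they are asymptotic and concern signals orthogonal to the principal directions. We obtain the exact constant, uniformly over dimensions, spectra and directions. At level $0.05$, for example, $\|\bm\theta\|^2\ge7.85\sqrt A$ guarantees $80\%$ power. This is the familiar constant of the univariate $z$-test.

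Several of our tools come from earlier work. Differentiating a quadratic-form distribution in its weights, and expressing the result through added exponential variables, is the method of \citet{SB2003}. \citet{Hallman2024} applies it to central forms with a given Frobenius norm, in a tail region whose location is conjectured. Saddlepoint contours for quadratic forms are used by \citet{Rice1980}, and the description of our contour as a graph follows the construction of \citet{Biane1997}. We also use classical results on log-concavity and unimodality. The main new ingredients are an inequality between a median and a mode for noncentral forms, and an explicit threshold at which both error probabilities can be compared with their univariate values.

Section~\ref{sec:setup} defines the test and its reference power. Section~\ref{sec:main} states the results on direction, spectrum and sample size. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

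\section{Test statistic and reference power}\label{sec:setup}
For $i=1,2$, let $\bm Y_{i1},\ldots,\bm Y_{in_i}\in\R^p$ be a random sample with mean $\bm\mu_i$ and covariance $\bm\Sigma_i$, the two samples being independent. With $n=n_1+n_2$, put
\[
 \widehat{\bm\theta}=\sqrt{\frac{n_1n_2}{n}}(\bar{\bm Y}_1-\bar{\bm Y}_2),\qquad
 \bm\theta=\E\widehat{\bm\theta},\qquad
 \bm\Omega=\frac{n_2}{n}\bm\Sigma_1+\frac{n_1}{n}\bm\Sigma_2 .
\]
We assume $A=\tr(\bm\Omega^2)>0$. The eigenvalues of $\bm\Omega$ are $\lambda_1\ge\cdots\ge\lambda_p\ge0$, with orthonormal eigenvectors $\bm e_1,\ldots,\bm e_p$.

Let $q_\alpha$ be the $(1-\alpha)$ quantile of $T_{\bm0}^*$. The normal-reference test rejects $H_0:\bm\mu_1=\bm\mu_2$ when $\|\widehat{\bm\theta}\|^2>q_\alpha$. Its reference power
\[
 \beta_\alpha(\bm\theta;\bm\Omega)=\Pr(T^*_{\bm\theta}>q_\alpha)
\]
is the exact power for Gaussian samples with known covariances. Our benchmark is the power of the univariate two-sided $z$-test,
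\[
 \pi_\alpha(a)=\Phi(a-z_\alpha)+\Phi(-a-z_\alpha),\qquad z_\alpha=\Phi^{-1}(1-\alpha/2),\qquad a>0.
\]

For unknown covariances, let $p_M$ be the augmented spherical $p$-value of \citet[Section~2.2]{Wang2026}, computed from $M$ auxiliary draws. Suppose that $\bm\xi_{ij}=\bm Y_{ij}-\bm\mu_i$ satisfies
\begin{equation}\label{eq:moments}
 \E(\bm v^\top\bm\xi_{ij})^4\le K_0(\bm v^\top\bm\Sigma_i\bm v)^2\quad(\bm v\in\R^p),\qquad
 \Var(\|\bm\xi_{ij}\|^2)\le K_0\tr(\bm\Sigma_i^2)
\end{equation}
for a fixed $K_0$. Theorem~2.2 of \citet{Wang2026} states that, for fixed $\alpha$ and $K$ and arbitrary dimensions,
\begin{equation}\label{eq:transfer}
 \sup_{\|\bm\theta\|^2\le K\sqrt A}
 \bigl|\Pr\nolimits_{\bm\theta}(p_M\le\alpha)-\beta_\alpha(\bm\theta;\bm\Omega)\bigr|\longrightarrow0
 \qquad\text{as }\min(n_1,n_2,M)\to\infty .
\end{equation}
We use this result only in Corollary~\ref{cor:maximin}(iii).

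\section{Least favourable alternatives}\label{sec:main}
We first vary the signal over a sphere with the covariance held fixed. We then vary the covariance as well, and finally compare the normal-reference test with all other tests.

\subsection{Signal direction}

\begin{theorem}[Half-power rule]\label{thm:half}
Fix $\bm\Omega$, $\alpha\in(0,1)$ and $\rho>0$. If $\beta_\alpha(\rho\bm e_1;\bm\Omega)\ge1/2$, then
\begin{equation}\label{eq:half}
 \min_{\|\bm\theta\|=\rho}\beta_\alpha(\bm\theta;\bm\Omega)=\beta_\alpha(\rho\bm e_1;\bm\Omega).
\end{equation}
If this value exceeds $1/2$, every minimizer lies in the eigenspace of $\lambda_1$. For each fixed $\alpha<1/2$, the constant $1/2$ in the hypothesis cannot be lowered.
\end{theorem}
\begin{proof}See Appendix~\ref{app:direction}.\end{proof}

Hence a power curve in another direction can lie below the leading-direction curve only where the latter is below one half. Appending a zero eigenvalue to $\bm\Omega$ gives a further consequence. The shifted-null approximation $\Pr(T^*_{\bm0}+\rho^2>q_\alpha)$ studied by \citet{Wang2026} strictly overstates the minimum power whenever that minimum exceeds one half.

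The next result has no such threshold. It reduces both extrema over the sphere to searches in one angle.

\begin{theorem}[Extremal directions at any power]\label{thm:support}
Fix $\bm\Omega$, $\alpha\in(0,1)$ and $\rho>0$, and consider $\beta_\alpha(\cdot\,;\bm\Omega)$ on the sphere $\|\bm\theta\|=\rho$.
\begin{enumerate}
\item[(i)] Every minimizer lies in the sum of the eigenspaces of $\lambda_1$ and $\lambda_p$.
\item[(ii)] If the maximum is less than one, every maximizer lies in one eigenspace or in the sum of the eigenspaces of two consecutive distinct eigenvalues.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:direction}.\end{proof}

Remark~\ref{rem:examples} shows that both eigenspaces in part (i) may be needed.

\subsection{Covariance spectrum}
Changing the spectrum moves the critical value as well as the alternative law. The following theorem, which is our main result, accounts for both effects.

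\begin{theorem}[Exact minimum power over all spectra]\label{thm:main}
Put $\alpha_*=2\{1-\Phi(1)\}\approx0.317$.
\begin{enumerate}
\item[(i)] Let $0<\alpha\le0.05$ and $a^2\ge z_\alpha^2+1$; the latter condition holds whenever $\pi_\alpha(a)\ge0.6$. Then, for every dimension and every nonzero $\bm\Omega\succeq0$,
\begin{equation}\label{eq:main}
 \|\bm\theta\|^2\ge a^2\sqrt{\tr(\bm\Omega^2)}
 \quad\Longrightarrow\quad
 \beta_\alpha(\bm\theta;\bm\Omega)\ge\pi_\alpha(a).
\end{equation}
Among these signals, equality holds if and only if $\bm\Omega$ has rank one and $\bm\theta=\pm a\sqrt{\lambda_1}\,\bm e_1$.
\item[(ii)] For every $\alpha\in(0,\alpha_*)$ there is a finite $a_\alpha$ such that the same conclusions hold for all $a>a_\alpha$.
\item[(iii)] For every $\alpha\in(\alpha_*,1)$ and every $a>0$, implication \eqref{eq:main} fails for some $\bm\Omega$ of rank two and a signal along $\bm e_1$.
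\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:spectrum}.\end{proof}

The proof gives $a_\alpha$ explicitly. The level $\alpha_*$ also appears in \citet[Proposition~3.4]{Wang2026}, where the leading error of the rank-one shifted-null approximation changes sign. Some lower bound on the power is needed in part (i). At $\alpha=0.05$, the theorem applies from $\pi_\alpha(a)\approx0.595$ onwards, whereas Remark~\ref{rem:examples} gives a counterexample with $\pi_\alpha(a)\approx0.496$.

\subsection{Maximin power and sample size}
In terms of the two populations, the condition in \eqref{eq:main} reads
\begin{equation}\label{eq:size}
 \|\bm\mu_1-\bm\mu_2\|^2\ge a^2
 \left\|\frac{\bm\Sigma_1}{n_1}+\frac{\bm\Sigma_2}{n_2}\right\|_{\mathrm F}.
\end{equation}
For $p=1$ this is the usual sample-size formula.

\begin{cor}[Maximin property]\label{cor:maximin}
Let $(\alpha,a)$ satisfy part (i) or (ii) of Theorem~\ref{thm:main}.
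\begin{enumerate}
\item[(i)] For Gaussian samples and any $p,n_1,n_2$, the minimum power of the normal-reference test over all means and covariances satisfying \eqref{eq:size} is $\pi_\alpha(a)$.
\item[(ii)] No level-$\alpha$ test has a larger minimum power over this class, even if it uses all observations and the true covariance matrices.
\item[(iii)] Along any sequence of models satisfying \eqref{eq:moments} and \eqref{eq:size}, with $\|\bm\theta\|^2/\sqrt A$ bounded and $\min(n_1,n_2,M)\to\infty$,
\[
 \liminf\Pr\nolimits_{\bm\theta}(p_M\le\alpha)\ge\pi_\alpha(a).
\]
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:spectrum}.\end{proof}

\section{Numerical illustration}\label{sec:num}
For a diffuse spectrum, the normal approximation predicts power $\beta$ when $\|\bm\theta\|^2/\sqrt A$ equals $a_{\mathrm d}^2=\sqrt2\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)\}$. Table~\ref{tab:values} compares this value with the exact worst-case constant $a^2$, defined by $\pi_\alpha(a)=\beta$. All entries are evaluations of closed formulas. In these cases, protection against every spectrum multiplies the diffuse sample size by a factor between $2.2$ and $3$. A study planned for $80\%$ power at level $0.05$ by the normal approximation has only $46.6\%$ power in the rank-one model.

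\begin{table}[ht]
\centering\small
\caption{Required values of $\|\bm\theta\|^2/\sqrt A$, and the rank-one power of the diffuse design.}
\label{tab:values}
\begin{tabular}{ccrrr}
\toprule
$\alpha$ & Target power (\%) & $a^2$ & $a_{\mathrm d}^2$ & $\pi_\alpha(a_{\mathrm d})$ (\%)\\
\midrule
0.05 & 80 & 7.85 & 3.52 & 46.6\\
0.05 & 90 & 10.51 & 4.14 & 53.0\\
0.01 & 80 & 11.68 & 4.48 & 32.3\\
0.01 & 90 & 14.88 & 5.10 & 37.6\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
The noncentral reference depends on the whole spectrum and on every eigenspace energy. At the levels and powers commonly used in planning, its worst case is nevertheless explicit. A known covariance requires one calculation, in the leading direction. A bound on the Frobenius norm requires only the univariate formula.

The results have three limitations. First, we have not determined the minimum over spectra at low power, the smallest valid $a_\alpha$, or the behaviour at $\alpha=\alpha_*$. In particular, at level $0.05$ the validity of \eqref{eq:main} remains open for powers between about $0.5$ and $0.595$. Second, the maximin property concerns the class of all covariances. It does not assert optimality for each fixed covariance. Third, the guarantee with unknown covariance is asymptotic, since it relies on \eqref{eq:transfer}.

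\appendix

\section{Density identities and log-concavity}\label{app:identities}
By scaling, we take $\lambda_1=1$ throughout the appendices. Write $T=T^*_{\bm\theta}$, $\tau_j=(\bm e_j^\top\bm\theta)^2$ and $t_0=\sum_{j:\lambda_j=0}\tau_j$. Then $T$ has support $[t_0,\infty)$ and
\begin{equation}\label{eq:laplace}
 \E e^{-\zeta T/2}=\prod_{j=1}^p(1+\lambda_j\zeta)^{-1/2}
 \exp\left\{-\frac{\tau_j\zeta}{2(1+\lambda_j\zeta)}\right\}.
\end{equation}
Let $F$ and $f$ be the CDF and density of $T$. For $\lambda,\mu\ge0$, let $f_\lambda$ be the density of $T+\lambda W$ and $f_{\lambda\mu}$ that of $T+\lambda W+\mu W'$, where $W,W'$ are independent $\chi_2^2$ variables independent of $T$. Three subscripts are defined in the same way. Subscripts are eigenvalues and not indices, so $f_0=f$. The augmented variables are again Gaussian quadratic forms.

Polar coordinates in the range of $\bm\Omega$ show that these densities are positive and smooth on $(t_0,\infty)$, and smooth in the positive eigenvalues and in the $\tau_j$. Unless an argument is displayed, they are evaluated at a fixed $q>t_0$, and primes denote derivatives in that argument. Taking Laplace transforms and using \eqref{eq:laplace} gives
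\begin{gather}
 f=f_\lambda+2\lambda f_\lambda',\qquad
 f_\lambda-f_\mu=2(\mu-\lambda)f_{\lambda\mu}',\qquad
 \lambda f_\lambda-\mu f_\mu=(\lambda-\mu)f_{\lambda\mu},\label{eq:res}\\
 \frac{\partial F}{\partial\tau_j}=-f_{\lambda_j},\qquad\qquad
 \frac{\partial F}{\partial\lambda_j}=-f_{\lambda_j}\quad\text{if }\tau_j=0<\lambda_j,\label{eq:deriv}\\
 qf=\sum_j(\lambda_jf_{\lambda_j}+\tau_jf_{\lambda_j\lambda_j}).\label{eq:bias}
\end{gather}
Define
\[
 \gamma=f/f_1>0,\qquad k=\gamma-1=2f_1'/f_1 .
\]

\begin{lem}\label{lem:lc}
\begin{enumerate}
\item[(i)] $(\log f_1)''<0$ on $(t_0,\infty)$.
\item[(ii)] For $\lambda,\mu\in[0,1]$,
\[
 f_{1\lambda\mu}\le\frac{f_1}{(1+\lambda k)(1+\mu k)},\qquad
 f_\lambda\ge\frac{f}{1+\lambda k}\ge(1-\lambda k)f .
\]
\item[(iii)] If $k\le0$, then $f_\lambda'<0$ for every $\lambda\in[0,1)$.
\item[(iv)] If $k\ge0$ and $\bm\theta=\sqrt\tau\,\bm e_1$, then $q\le\sum_{j\ge2}\lambda_j+3/\gamma+\tau/\gamma^2$.
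\end{enumerate}
\end{lem}

\begin{proof}
The density $f_1(t)=\frac12e^{-t/2}\E[e^{T/2}\mathbf 1\{T\le t\}]$ is proportional to $e^{-t/2}V(\sqrt{t-t_0})$, where
\[
 V(r)=\int_{\|\bm x\|\le r}\exp\Bigl[\frac12\sum_{j:\lambda_j>0}
 \bigl\{x_j^2-(x_j-\sqrt{\tau_j})^2/\lambda_j\bigr\}\Bigr]\,d\bm x
\]
is an integral over the range of $\bm\Omega$. The integrand is log-concave because $\lambda_j\le1$, and $\{(\bm x,r):\|\bm x\|\le r\}$ is convex. Marginals of log-concave functions are log-concave \citep{Prekopa1973}, so $(\log V)''\le0$. Since $V'>0$ and the square root has a negative second derivative, (i) follows.

By (i), $f_1(q-t)\le f_1(q)e^{-kt/2}$, strictly for $t>0$. Put $t=\lambda W+\mu W'$ and take expectations to obtain the first bound in (ii). For $0<\lambda<1$, the last identity in \eqref{eq:res} then gives
\[
 \lambda f_\lambda=f_1-(1-\lambda)f_{1\lambda}
 >f_1\left(1-\frac{1-\lambda}{1+\lambda k}\right)=\frac{\lambda f}{1+\lambda k}.
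\]
At $\lambda=0$ and $\lambda=1$ we have $f_\lambda=f/(1+\lambda k)$. This proves (ii).

If $k\le0$ and $0<\lambda<1$, the display gives $2\lambda f'_\lambda=f-f_\lambda<0$. Also $f'=f_1'\gamma+f_1\gamma'<0$, since $f_1'\le0$ and $\gamma'=2(\log f_1)''<0$. This proves (iii). Finally, \eqref{eq:bias} applied to $T+W$ reads $qf_1=3f_{11}+\tau f_{111}+\sum_{j\ge2}\lambda_jf_{1\lambda_j}$, and (iv) follows from (ii).
\end{proof}

\section{An inequality between a median and a mode}\label{app:mode}
The half-power rule rests on the fact that the mode of $T+\lambda_1W$ is at least the median of $T$.

\begin{prop}\label{prop:mode}
If $0<F(q)<1/2$, then $f_1'>0$ on $(t_0,q]$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:lc}(i) and continuity of $F$, it suffices to show that $f_1'(q)<0$ implies $F(q)\ge1/2$. We represent $f_1'(q)$ and $1/2-F(q)$ as integrals against one positive measure and then compare them.

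\emph{Step 1: the contour.}
Let $\nu$ be the sum of point masses $\tau_j$ at $\lambda_j$, $j\ge1$, and of Lebesgue measure on each interval $[0,\lambda_j]$, $j\ge2$. With $s=1+\zeta$, \eqref{eq:laplace} becomes
\[
 \E e^{(s-1)(q-T)/2}=s^{-1/2}e^{g(s)},\qquad
 g(s)=\frac{s-1}2\left\{q-\int\frac{\nu(d\lambda)}{1-\lambda+\lambda s}\right\}.
\]
Adding an independent $\chi^2_\varepsilon$ variable to $T$ adds $\varepsilon$ times Lebesgue measure on $[0,1]$ to $\nu$. As $\varepsilon\downarrow0$, the resulting values of $F$, $f$, $f_1$ and $f_1'=(f-f_1)/2$ at $q$ converge to the original ones. Indeed, $\chi^2_\varepsilon\to0$ in probability and its density tends to zero uniformly away from the origin. We may therefore assume that $\nu$ contains this component.

The function $g$ is analytic off $(-\infty,0]$, and $g(1)=0$. Write $s=u+iv$ and $r=|s|$, and put
\begin{equation}\label{eq:Lambda}
 \Lambda(s)=\int\frac{\nu(d\lambda)}{|1-\lambda+\lambda s|^2}
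 =\int\frac{\nu(d\lambda)}{(1-\lambda)^2+2\lambda(1-\lambda)u+\lambda^2r^2}.
\end{equation}
Then
\[
 \im g(s)=\frac v2\{q-\Lambda(s)\},\qquad
 2g'(s)=q-\int\frac{\nu(d\lambda)}{(1-\lambda+\lambda s)^2}.
\]
On the real line, $\Lambda$ is infinite for $u\le0$ and decreases from $\infty$ to $t_0<q$ for $u>0$. Let $\hat s>0$ solve $\Lambda(\hat s)=q$. For each $u<\hat s$, the function $v\mapsto\Lambda(u+iv)$ decreases strictly from a value above $q$ to $t_0$. It therefore equals $q$ at a unique $v(u)>0$.

Let $\Gamma$ be the curve $u+iv(u)$, oriented by decreasing $u$. It is smooth, and it starts at the simple saddlepoint $\hat s$. By \eqref{eq:Lambda}, $r$ increases strictly along $\Gamma$. On $\Gamma$, the function $g$ is real and $2\re g'>q-\Lambda=0$. Thus $dg/du=|g'|^2/\re g'>0$, so $g$ decreases along $\Gamma$.

The product form \eqref{eq:laplace} shows that, uniformly as $|s|\to\infty$ in the cut plane,
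\[
 e^{g(s)}=O(e^{(q-t_0)u/2}),\qquad \im g(s)=(q-t_0)v/2+O(1).
\]
Hence $v$ is bounded on $\Gamma$ and $e^g$ decays exponentially there. By Jordan's lemma, the vertical line in a Laplace inversion may be moved to the union of $\Gamma$ and its conjugate.

\emph{Step 2: two representations.}
Put
\[
 w=\sqrt s,\qquad S=\frac{r-1}{2\sqrt r},\qquad
 \sigma=\sin(\arg w)=\sqrt{\frac{r-u}{2r}},\qquad dm=d(-e^g).
\]
In the upper half-plane,
\[
 \im(w+w^{-1})=2S\sigma,\qquad
 \arg\frac{1+w}{1-w}=\frac\pi2+\arctan\frac S\sigma .
\]
Laplace inversion along a vertical line to the right of $1$ gives
\[
 f_1'(q)=\frac1{4\pi i}\int e^g\,d(w+w^{-1}),\qquad
 F(q)=-\frac1{2\pi i}\int e^g\,d\log\frac{1+w}{1-w}.
\]
Moving the first contour and integrating by parts, we obtain
\begin{equation}\label{eq:rep1}
 f_1'(q)=\frac1\pi\int_\Gamma S\sigma\,dm .
\end{equation}
If $\hat s\ge1$, then $S>0$ on $\Gamma$ and $f_1'(q)>0$. We may thus assume $\hat s<1$. Moving the second contour then crosses the pole at $s=1$, which contributes $1$. Another integration by parts gives
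\[
 1-F(q)=\frac1\pi\int_\Gamma\left(\frac\pi2+\arctan\frac S\sigma\right)dm .
\]
Let $P$ be the real segment from $1$ to $\hat s$, followed by $\Gamma$. Along $P$ the function $g$ decreases from $0$ to $-\infty$, so $m$ is a probability measure on $P$. On the segment $\sigma=0$, and we set $\arctan(S/\sigma)=-\pi/2$ by continuity. Together with \eqref{eq:rep1}, this yields, for any constant $c$,
\begin{equation}\label{eq:rep2}
 \frac12-F(q)-cf_1'(q)=\frac1\pi\int_PJ\,dm,\qquad
 J=\arctan\frac S\sigma-cS\sigma .
\end{equation}
The curve $\Gamma$ meets the unit circle at exactly one point $s_0$. Let $\sigma_0\in(0,1)$ be the value of $\sigma$ there, and choose
\[
 c=3/\sigma_0^2>3 .
\]
It remains to prove that $\int_PJ\,dm\le0$.

Beyond $s_0$ we have $S>0$. There $\sigma^2\ge1/2$ if $u\le0$, and $\sigma^2\ge\sigma_0^2$ if $u>0$, because $u$ decreases and $r$ increases. In both cases $c\sigma^2>1$, so $J\le S(\sigma^{-1}-c\sigma)<0$. We therefore only need to treat the part $P_0$ of $P$ from $1$ to $s_0$.

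\emph{Step 3: $J$ changes sign at most once on $P_0$.}
On the real segment, $J=-\pi/2$. In the open upper half of the unit disc, define $\varphi\in(0,\pi/2)$ by
\[
 \tan\varphi=\frac{|S|}\sigma=\frac{1-r}{\sqrt{2(r-u)}}.
\]
Then $J=c\sigma^2\tan\varphi-\varphi$ has the sign of $\Psi=\log(c\sigma^2\tan\varphi/\varphi)$. Put $\omega=1-\sin(2\varphi)/(2\varphi)\in(0,1)$. In the coordinates $(u,r)$,
\[
 (r-u)\frac{\partial\Psi}{\partial u}=\frac\omega2-1<0,\qquad
 (r-u)\frac{\partial\Psi}{\partial r}
 =1-2\sigma^2-\frac\omega2-\omega\sqrt r\,\sigma\cot\varphi .
\]
With $t=\varphi/\sqrt3<1$, the power series of the cotangent and sine give $\varphi\cot\varphi<1-t^2$ and $\omega<2t^2$. At a zero of $\Psi$ we have $\sigma^2=\varphi\cot\varphi/c<(1-t^2)/3$, and hence
\[
 (r-u)\frac{\partial\Psi}{\partial r}
 >1-\frac23(1-t^2)-t^2-\frac23t(1-t^2)^{3/2}
 =\frac{1-t^2}3\bigl(1-2t\sqrt{1-t^2}\bigr)\ge0 .
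\]
Thus $\Psi$ has a positive derivative along $\Gamma$ at each of its zeros. It follows that $J$ changes sign at most once on $P_0$, from negative to positive. Let $g_*$ be the value of $g$ at the sign change, or at $s_0$ if there is none. Since $e^g$ decreases along $P_0$,
\begin{equation}\label{eq:unweighted}
 \int_{P_0}J\,dm\le e^{g_*}\int_{P_0}J\,d(-g).
\end{equation}

\emph{Step 4: the unweighted integral.}
We have $J=\im\Xi$, where
\[
 \Xi=\log\frac{1+w}{1-w}-\frac{i\pi}2-\frac c2(w+w^{-1}).
\]
The function $g$ is real on $P_0$, the product $g\Xi$ tends to zero at $s=1$, and $\Xi(s_0)$ is real. Integration by parts therefore gives $\int_{P_0}J\,d(-g)=\im\int_{P_0}g\,d\Xi$. Since $g(1)=0$, the function $g\Xi'$ is analytic at $1$. By Cauchy's theorem, $P_0$ may be replaced by the arc $s=e^{i\vartheta}$ from $1$ to $s_0$. On this arc, $\sigma=\sin(\vartheta/2)$ and
\[
 \Xi=\log\cot\frac\vartheta4-c\cos\frac\vartheta2,\qquad
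 d\Xi=\frac{c\sigma^2-1}{2\sigma}\,d\vartheta,\qquad
 \sin\vartheta\,d\vartheta=4\sigma\,d\sigma .
\]
Using $\im g=\frac12(q-\Lambda)\sin\vartheta$, we find
\[
 \int_{P_0}J\,d(-g)=\int_0^{\sigma_0}
 \left\{q-\int\frac{\nu(d\lambda)}{1-4\lambda(1-\lambda)\sigma^2}\right\}(c\sigma^2-1)\,d\sigma .
\]
The expression in braces decreases in $\sigma$. The factor $c\sigma^2-1$ increases and, by the choice of $c$, integrates to zero. The integral is therefore nonpositive. By \eqref{eq:rep2} and \eqref{eq:unweighted}, $1/2-F(q)\le cf_1'(q)<0$, as required.
\end{proof}

\section{Proofs for signal direction}\label{app:direction}
Throughout this appendix $q=q_\alpha$, so the power is $1-F(q)$. By \eqref{eq:deriv}, moving signal energy from eigenvalue $\mu$ to eigenvalue $\lambda$ changes the power at the rate $f_\lambda-f_\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Suppose first that $\beta_\alpha(\rho\bm e_1;\bm\Omega)>1/2$. Let $\bm\theta$ have norm $\rho$ and energies $\tau_j$, and lie outside the leading eigenspace. For $t\in[0,1]$, let $H(t)$ be the value of $F(q)$ at the energies
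\[
 (1-t)(\rho^2,0,\ldots,0)+t(\tau_1,\ldots,\tau_p).
\]
Then $H$ is continuous and $0<H(0)<1/2$. Whenever $0<H(t)<1/2$, Proposition~\ref{prop:mode} shows that the corresponding $f_1$ has a positive derivative up to $q$. Thus $f_1'>0$, and $2\lambda f'_{1\lambda}=f_1-f_{1\lambda}>0$ for $\lambda>0$. By \eqref{eq:res} and \eqref{eq:deriv},
\[
 H'(t)=\sum_j\tau_j(f_1-f_{\lambda_j})=-2\sum_j\tau_j(1-\lambda_j)f'_{1\lambda_j}<0 .
\]
Hence $H(1)<H(0)$, which proves \eqref{eq:half} and the assertion about minimizers. If the power at $\rho\bm e_1$ equals $1/2$, it exceeds $1/2$ at every larger radius by \eqref{eq:deriv}. Then \eqref{eq:half} follows by continuity.

For sharpness, fix $\alpha<1/2$ and take $\bm\Omega=\diag(\bm I_d,0)$ and $\rho^2=q_\alpha-d-3$, which is positive for large $d$. At $\bm\theta=\rho\bm e_1$ we have $q_\alpha=\E T+3$. The central limit theorem shows that the power tends to $1/2$ as $d\to\infty$. If $\gamma\ge1$, Lemma~\ref{lem:lc}(iv) would give $q_\alpha\le d+2+\rho^2$, which is false. Hence $f<f_1$, and moving a little energy to the null space lowers the power. Thus \eqref{eq:half} fails along this sequence.
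\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
(i) The power at $\rho\bm e_1$ is less than one, so $q>t_0$ at a minimizer. Suppose that a minimizer has energy at an eigenvalue $\mu\in(\lambda_p,1)$. Optimality gives $f_\mu\le f_1$ and $f_\mu\le f_{\lambda_p}$. By \eqref{eq:res}, $f'_{1\mu}\le0$ and $f'_{\lambda_p\mu}\ge0$. This contradicts Lemma~\ref{lem:lc}(iii) applied to $T+\mu W$.

(ii) At a maximizer, $q>t_0$ by assumption. Let $\lambda$ and $\xi$ be the smallest and largest eigenvalues that carry energy. Suppose that another eigenvalue $\mu$ lies strictly between them. Optimality gives $f_\lambda=f_\xi\ge f_\mu$, so $f'_{\lambda\xi}(q)=0$.

We first show that $f_{\lambda\xi}$ is unimodal. The coordinates with $\lambda_j\le\xi$, together with $\lambda W+\xi W'$, contribute a variable with a log-concave density, by Lemma~\ref{lem:lc}(i) after rescaling. The other coordinates contribute an independent sum of scaled central chi-squared variables. This sum is self-decomposable and hence unimodal \citep{Yamazato1978}. The convolution of a log-concave density with a unimodal law is unimodal \citep{Ibragimov1956}.

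For small $\varepsilon>0$, exponential tilting by $e^{\varepsilon t}$ replaces each eigenvalue $\ell$ by $\ell/(1-2\varepsilon\ell)$ and multiplies each energy by a positive factor. The same argument therefore shows that $e^{\varepsilon t}f_{\lambda\xi}(t)$ is unimodal. Its derivative at $q$ is positive, so it is nondecreasing on $(-\infty,q]$. Letting $\varepsilon\downarrow0$ shows that $f_{\lambda\xi}$ is nondecreasing there as well.

Consequently $h=f_{\lambda\mu\xi}$ satisfies $2\mu h'=f_{\lambda\xi}-h>0$ at $q$. Since $0=f'_{\lambda\xi}=h'+2\mu h''$,
\[
 f'_{\lambda\mu}=h'+2\xi h''=(1-\xi/\mu)h'<0 .
\]
By \eqref{eq:res}, $f_\lambda<f_\mu$, a contradiction.
\end{proof}

\begin{remark}[Two examples]\label{rem:examples}
For $T=(Z+a)^2$ with $Z\sim N(0,1)$, direct calculation gives
\begin{equation}\label{eq:rankone}
 f(t)=\frac{e^{-(t+a^2)/2}}{\sqrt{2\pi t}}\cosh(a\sqrt t),\qquad
 \frac{f_1(t)}{f(t)}=\frac{\sqrt t}{a}\tanh(a\sqrt t),
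\end{equation}
the last ratio being $t$ when $a=0$. Take $\bm\Omega=\diag(1,0)$ and $\alpha=0.05$. If $a<z_\alpha\tanh(az_\alpha)$, then $f<f_1$ at $\bm\theta=a\bm e_1$, so some signal of norm $a$ has power below $\pi_\alpha(a)$. This applies to $a=1.95$, for which $\pi_\alpha(a)\approx0.496$.

It also applies to $a=\sqrt3$. In that case the signal $a\bm e_2$ has $f_1/f=z_\alpha^2-3<1$ and is not a minimizer either. Every least favourable signal of this norm therefore has energy in both eigenspaces.
\end{remark}

\section{Proofs for the covariance spectrum}\label{app:spectrum}
Suppose that $x=z_\alpha^2>1$. For a parameter $\eta>0$, put $y=x-1+\eta$ and
\[
 \bar q(\bm\Omega)=\tr(\bm\Omega)-\eta\lambda_1+y\sqrt A .
\]
At rank one, $\bar q=q_\alpha$. We show that, for suitable $\eta$, rank one maximizes both error probabilities at this threshold. With $\lambda_1=1$, write
\[
 B=\sum_{j\ge2}\lambda_j^2,\qquad C=\sqrt A=\sqrt{1+B},\qquad
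 X=\bar q-\sum_{j\ge2}\lambda_j=yC+1-\eta\ge x .
\]
In the next two proofs, all densities are evaluated at $q=\bar q$.

\subsection{The null distribution}

\begin{prop}\label{prop:null}
If
\begin{equation}\label{eq:condU}
 y(x-5)+4\sqrt{y\eta}>2,
\end{equation}
then $q_\alpha\le\bar q(\bm\Omega)$ for every $\bm\Omega$.
\end{prop}

\begin{proof}
The probability $H=\Pr(T^*_{\bm0}>\bar q)$ is a continuous function of $(\lambda_2,\ldots,\lambda_p)\in[0,1]^{p-1}$ and equals $\alpha$ at the origin. Suppose that it has a maximizer other than the origin. Discard the zero coordinates of this maximizer and arrange the others in decreasing order. Put
\[
 U(\lambda)=\frac{f_\lambda/f-1}{\lambda}\quad(\lambda>0),\qquad \bar u=y/C .
\]
By \eqref{eq:deriv}, $\partial H/\partial\lambda_j=\lambda_jf\{U(\lambda_j)-\bar u\}$. Hence $U(\lambda_j)\ge\bar u$ for $j\ge2$, with equality if $\lambda_j<1$. On the other hand, \eqref{eq:bias} gives
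\[
 \sum_{j\ge1}\lambda_j^2U(\lambda_j)=\bar q-\tr(\bm\Omega)=A\bar u-\eta .
\]
If $\lambda_2=1$, the left side would be at least $A\bar u$. Therefore $\lambda_2<1$ and
\[
 U(\lambda_j)=\bar u\quad(j\ge2),\qquad U(1)=\bar u-\eta .
\]
Let $\ell$ be the largest point of $[\lambda_2,1)$ at which $U(\ell)=\bar u$. Its derivative there satisfies $U'(\ell)\le0$.

Apply \eqref{eq:bias} to $T+\ell W$ to get $\bar qf_\ell=\sum_j\lambda_jf_{\ell\lambda_j}+2\ell f_{\ell\ell}$. The last identity in \eqref{eq:res} gives
\[
 f_{\ell\mu}/f=1+(\ell+\mu)U(\ell)+\mu^2U[\ell,\mu],
\]
where $U[\ell,\mu]$ is the divided difference, equal to $U'(\ell)$ when $\mu=\ell$. We have $U[\ell,1]=-\eta/(1-\ell)$. For $j\ge2$, $U[\ell,\lambda_j]$ is either zero or $U'(\ell)$, and so is nonpositive. It follows that
\[
 (yC-\eta)(1+\ell\bar u)\le yC-\frac\eta{1-\ell}+2\ell+4\ell^2\bar u .
\]
Rearrange, divide by $\ell$, and use $\bar u\le y$ and the arithmetic--geometric mean inequality:
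\[
 2\ge y^2-\bar u(\eta+4\ell)+\frac\eta{1-\ell}
 \ge y(x-5)+4y(1-\ell)+\frac\eta{1-\ell}
 \ge y(x-5)+4\sqrt{y\eta}.
\]
This contradicts \eqref{eq:condU}. Hence $H\le\alpha$ everywhere.
\end{proof}

\subsection{The leading-direction alternative}

\begin{prop}\label{prop:alt}
Put $k_0=\eta/(x-1)$. Suppose that
\begin{equation}\label{eq:condL}
 a^2>(1+k_0)(y+k_0),\qquad\text{and, if }\eta>1,\text{ also}\qquad a^2>y(y+3)/x .
\end{equation}
If $\bm\Omega$ has rank at least two and $\bm\theta=aA^{1/4}\bm e_1$, then $\Pr(T^*_{\bm\theta}>\bar q)>\pi_\alpha(a)$.
\end{prop}

\begin{proof}
Multiply $\lambda_2,\ldots,\lambda_p$ by $t\in[0,1]$, and let $\bar q$ and $\tau_1=a^2C$ vary accordingly. The resulting probability $H(t)=F(\bar q)$ is continuous, and $H(0)=1-\pi_\alpha(a)$. We show that $H'(t)<0$ for $t>0$. Let all symbols refer to the current value of $t$, and put
\[
 b=\frac{a^2}\gamma,\qquad
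 D=\frac1B\sum_{j\ge2}\lambda_j\left(1-\frac{f_{\lambda_j}}f\right).
\]
Since $t\,dC/dt=B/C$, \eqref{eq:deriv} gives
\[
 tH'(t)=\sum_{j\ge2}\lambda_j(f-f_{\lambda_j})+\frac BC(yf-a^2f_1)
 =\frac{Bf}C(CD+y-b).
\]
Lemma~\ref{lem:lc}(ii) gives $D\le k$ and $f_{11}\le f/\gamma^2$. Dividing \eqref{eq:bias} by $f$ then yields
\begin{equation}\label{eq:key}
 X+BD=\frac1\gamma+a^2C\,\frac{f_{11}}f\le\frac{1+Cb}\gamma .
\end{equation}
Suppose, for a contradiction, that $b\le y+CD$.

\emph{Case 1: $D\ge0$.} Here $k\ge0$, and \eqref{eq:key} gives
\[
 (1+k)(X+BD)\le1+Cy+C^2D=X+BD+\eta+D .
\]
As $0\le D\le k$, we obtain $k(X-1)\le\eta$. Also $X-1=yC-\eta\ge C(x-1)$, so $CD\le Ck\le k_0$. Thus $a^2=\gamma b\le(1+k_0)(y+k_0)$, contrary to \eqref{eq:condL}.

\emph{Case 2: $D<0$ and $\eta\le1$.} Now $0<b<y$. Substituting $BD\ge(C-C^{-1})(b-y)$ and $1/\gamma=b/a^2$ in \eqref{eq:key} gives
\[
 (1+Cb)\left(1-\frac b{a^2}\right)+\frac{y-b}C\le\eta .
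\]
The left side is concave in $b$. At $b=0$ it equals $1+y/C>\eta$. By \eqref{eq:condL}, $a^2>y^2/(x-1)$, so $1-y/a^2>\eta/y$ and the left side also exceeds $\eta$ at $b=y$. This is a contradiction.

\emph{Case 3: $D<0$ and $\eta>1$.} Again $b<y<a^2$, so $\gamma>1$. Lemma~\ref{lem:lc}(iv) gives $\gamma X\le3+Cb<X+2+\eta$. Since $X\ge x$, we obtain $\gamma<(y+3)/x$. Hence $a^2=\gamma b<y(y+3)/x$, contrary to \eqref{eq:condL}.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that some $\eta>0$ satisfies \eqref{eq:condU} and \eqref{eq:condL}. Then $a^2>(x-1)+2\eta$. For both choices of $\eta$ below this implies $a>z_\alpha$, and hence $\pi_\alpha(a)>1/2$. Propositions~\ref{prop:null} and~\ref{prop:alt} give
\[
 \beta_\alpha(aA^{1/4}\bm e_1;\bm\Omega)\ge\pi_\alpha(a),
\]
with equality exactly at rank one. By Theorem~\ref{thm:half}, the bound holds for every signal of the same norm, and it is strict outside the leading eigenspace. For a signal of larger norm, apply this conclusion with a larger value of $a$. Condition \eqref{eq:condL} persists and $\pi_\alpha$ is strictly increasing. This proves \eqref{eq:main} and its equality case, so it remains to choose $\eta$.

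(i) Here $x>3.84$. Take $\eta=0.7$. The left side of \eqref{eq:condU} is
\[
 (x-0.3)(x-5)+4\sqrt{0.7(x-0.3)} .
\]
It increases for $x\ge3.84$ and exceeds $2.1$ at $x=3.84$. Moreover $k_0<1/4$, so
\[
 (1+k_0)(y+k_0)=x+0.4+k_0(1.7+k_0)<x+1\le a^2 .
\]
For the remaining assertion, suppose that $\pi_\alpha(a)\ge0.6$. Since $\Phi(-a-z_\alpha)\le0.025$, we have $a>z_\alpha>1.95$, and then $\Phi(-a-z_\alpha)<10^{-4}$. As $\Phi(1/4)<0.599$, it follows that $a>z_\alpha+1/4$. Thus $a^2>z_\alpha^2+1$.

(ii) The condition $\alpha<\alpha_*$ means that $x>1$. Take $\eta=4+2/(x-1)$. Since $y>\eta$,
\[
 y(x-5)+4\sqrt{y\eta}>y(x-5)+4\eta=(x-1)^2+2>2 .
\]
Let $a_\alpha^2$ be the larger of the two bounds in \eqref{eq:condL}.

(iii) Take $\bm\Omega=\diag(1,\varepsilon)$ and $\bm\theta=a(1+\varepsilon^2)^{1/4}\bm e_1$, so that $\|\bm\theta\|^2=a^2\sqrt A$. Let $F,f,f_1$ refer to $(Z+a)^2$, and let $h$ be the $\chi_1^2$ density. The second coordinate contributes a term with mean $\varepsilon$ and variance $2\varepsilon^2$, which exceeds any fixed positive number with exponentially small probability. Taylor expansion and \eqref{eq:deriv} therefore give, locally uniformly in $t>0$,
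\[
 \Pr(T^*_{\bm\theta}\le t+\varepsilon)=F(t)+\varepsilon^2\{f'(t)-a^2f_1(t)/2\}+O(\varepsilon^3).
\]
The case $a=0$ yields $q_\alpha=\varepsilon+x-\varepsilon^2h'(x)/h(x)+O(\varepsilon^3)$, where $x=z_\alpha^2$. Substituting this value and using \eqref{eq:rankone}, we obtain
\[
 \beta_\alpha(\bm\theta;\bm\Omega)=\pi_\alpha(a)
 +\frac{a\varepsilon^2}2f(x)\tanh(az_\alpha)\,(z_\alpha-z_\alpha^{-1})+O(\varepsilon^3).
\]
If $\alpha>\alpha_*$, then $z_\alpha<1$, and the power is below $\pi_\alpha(a)$ for all small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maximin}]
Since $\bm\Omega=(n_1n_2/n)(\bm\Sigma_1/n_1+\bm\Sigma_2/n_2)$, condition \eqref{eq:size} is equivalent to $\|\bm\theta\|^2\ge a^2\sqrt A$. Part (i) is then Theorem~\ref{thm:main}, and part (iii) follows from it and \eqref{eq:transfer}.

For part (ii), take a unit vector $\bm e$ and $\bm\Sigma_1=\bm\Sigma_2=\bm e\bm e^\top$. Let both means be multiples of $\bm e$, with $n_1\bm\mu_1+n_2\bm\mu_2=\bm0$. In this submodel, $\bm e^\top\widehat{\bm\theta}\sim N(\bm e^\top\bm\theta,1)$ is sufficient. The likelihood ratio of the equal mixture of $\bm\theta=\pm a\bm e$ against $\bm\theta=\bm0$ increases with $|\bm e^\top\widehat{\bm\theta}|$. By the Neyman--Pearson lemma, the average power of any level-$\alpha$ test at these two alternatives is at most $\pi_\alpha(a)$.
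\end{proof}

\end{document}
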